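# Fixed Mean Lag, Best Calendar: Quadratic and Exponential Gain Limits for Periodic Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large an interaction gain can a release calendar stabilize when its mean lag is prescribed? We answer this question, up to constant factors, for Omelchenko's coupled replicator–mutator model. We study linear stability of the uniform equilibrium under strict antagonism and zero hard lags. One population deploys on a periodic calendar whose dates and release fractions are free.

With mean lag $d$ and at most $n$ releases per period, the best first gain boundary has order $(1+d)\min\{n,1+d\}$, against $1+d$ for continuous implementation. Stability can also return beyond the first boundary. For a fixed interaction with $\nu\ge1$ distinct nonzero singular values, the largest stabilizable gain has order $1+d$ if $n\le\nu$, and order $(1+d)^{1-k}e^{2rd}$ if $n>\nu$. Here $r$ is the slowest of the three remaining relaxation rates and $k$ is its multiplicity. For any one calendar, however, the stable gains above one have total logarithmic length at most $2\log(1+d)+O(1)$. Constants depend on the rates and, for the largest stabilizable gain, on the ratios of the singular values.

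## 1. Introduction

A competitor who revises a strategy portfolio must also decide when the revisions take effect. Prescribing the mean wait between revision and deployment leaves much of that decision open. Releases may be evenly spaced or clustered, and a large release may be followed by several small ones.

Omelchenko [1] showed that timing affects stability even at a fixed mean lag. In a two-population replicator–mutator model, equal releases at short regular intervals lower the first gain boundary relative to a continuous filter with the same mean. At unit rates, the numerically observed loss reaches about 21% for the longest interval. A companion paper [2] examines deployment rings and staggered cohorts numerically. Both papers evaluate given calendars. We ask what the best calendar can achieve.

There are two versions of this question. A calendar may have to be stable at every gain up to some level, or only for one known interaction. Write $G_n(d)$ and $\Gamma_n(d)$ for the corresponding optimal gains with mean lag $d$ and at most $n$ releases per period. Under strict antagonism and zero hard lags, our main findings are

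$$
G_n(d)\asymp(1+d)\min\{n,1+d\},
\qquad
\Gamma_n(d)\asymp
\begin{cases}
1+d,&n\le\nu,\\
(1+d)^{1-k}e^{2rd},&n>\nu,
\end{cases}
$$

with $\nu,r,k$ as in the abstract. A mean-only model can therefore understate the attainable first boundary by a factor of order $d$. For a known interaction, one extra release per period changes the attainable gain from linear to exponential in $d$.

Extremal questions at fixed mean delay have been studied for time-invariant kernels. Bernard and Crauste [3] proved that a discrete delay is the least stable kernel for a scalar linear equation. In sampled-data control, even spacing is optimal for certain quadratic costs at a given average rate [4], while individually destabilizing intervals can form a stable sequence [5,6]. Periodic compensators can enlarge gain margins [7], and act-and-wait control stabilizes by inserting pauses [8]. In our problem the feedback law is fixed, each release is a convex combination of deployment and intent, and the constrained quantity is the mean wait.

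Several ingredients are classical. Uneven steps give a quadratic gain in Chebyshev relaxation [9] and super-time-stepping [10]. Our inverse-square calendar adapts that idea to a system with memory between steps. Positivity of the second compound system belongs to the theory of cyclic feedback [11,12], and the passage from growth bounds to logarithmic length is a form of Beurling's minimum-modulus estimate [13]. We connect these tools to the mean lag by writing partial releases as averages of random full releases.

Section 2 sets out the model. Sections 3 and 4 state the two laws, Section 5 illustrates them, and Section 6 discusses their scope. The proofs are in the appendices.

## 2. Model and spectral reduction

The populations have intended portfolios $p,q$ and deployed portfolios $x,y$ in the simplex of $m$ strategies. Between releases,

$$
\begin{aligned}
\dot p&=\lambda_Xp\odot[Ay-(p^\top Ay)\mathbf1]+\mu_X(\mathbf1/m-p),&\dot x&=0,\\
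\dot q&=\lambda_Yq\odot[Bx-(q^\top Bx)\mathbf1]+\mu_Y(\mathbf1/m-q),&\dot y&=\kappa_Y(q-y).
\end{aligned}
$$

All rates are positive. A *calendar* is a $T$-periodic sequence of dates $t_j$ and fractions $\varrho_j\in(0,1]$, with a finite positive number of dates per period. At each date,

$$x(t_j^+)=(1-\varrho_j)x(t_j^-)+\varrho_jp(t_j).$$

A release is *full* if $\varrho_j=1$.

We use the uniform-phase calibration of [1]. Let each release succeed independently with probability $\varrho_j$, and let $W(t)$ be the wait from $t$ to the next success. The mean lag is

$$d=\frac1T\int_0^T\mathbb EW(t)\,dt.$$

A calendar containing a release of fraction $\varrho$ satisfies

$$d\le T(1/\varrho-1/2),\tag{1}$$

with equality if this is its only release per period. Appending a pause of length $L$ to each period changes $d$ continuously, and $d\to\infty$ as $L\to\infty$.

Assume that $A\mathbf1$ and $B\mathbf1$ are multiples of $\mathbf1$, so that the uniform state is an equilibrium. Assume also *strict antagonism*: the compressions of $A,B$ to $\mathbf1^\perp$ satisfy $\mathcal B=-\chi\mathcal A^\top$ with $\chi>0$. By [1, Proposition 4.1], the linearized flow and every release then preserve a four-dimensional mode for each singular pair of $\mathcal A$. A singular value $s$ has interaction gain $\Lambda=\chi\lambda_X\lambda_Ys^2/m^2$. We use the normalized gain $g=\Lambda/(\mu_X\mu_Y)$.

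Let $r$ and $R$ be the least and greatest of $\mu_X,\mu_Y,\kappa_Y$, and let $k$ be the multiplicity of $r$. List these three rates as $r_1,r_2,r_3$ with $r_2=R$. In a mode, the transfer function from the deployed to the intended $X$-coordinate is $-g\prod_i r_i/(z+r_i)$. Minimal realizations are similar, so for $g>0$ the mode is equivalent to

$$
\begin{gathered}
\dot x=0,\qquad \dot w_1=r_1(-gx-w_1),\qquad \dot w_2=r_2(w_1-w_2),\qquad \dot w_3=r_3(w_2-w_3),\\
x(t_j^+)=(1-\varrho_j)x(t_j^-)+\varrho_jw_3(t_j).
\end{gathered}\tag{2}
$$

For any $g$, let $M(g)$ be the monodromy matrix of (2), and put $\gamma(g)=T^{-1}\log\operatorname{spr}M(g)$. The *stable set* and the *first gain boundary* of the calendar are

$$\Sigma=\{g\ge0:\gamma(g)<0\},\qquad G=\inf\bigl([0,\infty)\setminus\Sigma\bigr).$$

Zero gain is always stable, as are the modes with zero singular value. If every modal gain lies in $\Sigma$, the nonlinear equilibrium is locally exponentially stable.

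The continuous filter with mean $d$ has characteristic polynomial $(1+dz)\prod_i(1+z/r_i)+g$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of the $1/r_i$. The Routh–Hurwitz boundary is

$$g_0(d)=(e_2+de_1)\omega^2-de_3\omega^4-1,\qquad \omega^2=\frac{e_1+d}{e_3+de_2}.\tag{3}$$

The secant bound gives $g_0\ge4$ [1, Section 3]. Also $g_0(d)/d\to(e_1e_2-e_3)/e_2^2>0$ as $d\to\infty$, so $g_0(d)\asymp1+d$. Here $\asymp$ means that the ratio lies between two positive constants.

## 3. Uneven calendars: the best first gain boundary

Let $G_n(d)$ be the supremum of $G$ over calendars with mean lag $d$ and at most $n$ releases per period. The value $n=\infty$ allows any finite number of releases. By [1, Theorem 4.2], the first boundary of the mean-matched one-release calendar tends to $g_0(d)$ as $T\to0$. Hence

$$G_n(d)\ge g_0(d)\ge4.\tag{4}$$

Throughout, put $\tau=6/r$.

**Theorem 3.1 (Best first boundary and total stable length).** *Uniformly for $d>0$ and $1\le n\le\infty$, with constants depending only on $\mu_X,\mu_Y,\kappa_Y$,*

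$$G_n(d)\asymp(1+d)\min\{n,1+d\}.$$

*Moreover, every calendar with mean lag $d$ satisfies*

$$\int_{\Sigma\cap(8,\infty)}\frac{dg}{g}\le2\log\bigl(4R(d+\tau)\bigr).\tag{5}$$

*In particular, $G\le128R^2(d+\tau)^2$.*

The benefit of additional releases is thus proportional to their number, until that number is comparable with $d$. The lower bound for $G_\infty$ shows that (5) is optimal up to an additive constant. That lower bound comes from an explicit calendar.

**Proposition 3.2 (Inverse-square calendar).** *Fix an integer $N\ge1$ and $0<\sigma\le1$. Let step $j$ be a release of fraction $\sigma/j^2$, preceded and followed by a wait of length*

$$\delta_j=\frac2r\log\frac{48N^2}{j^2}.$$

*Form a period from steps $1,\dots,N$ and $16N$ further copies of step $N$, in any order. Then $T<272N/r$, and the calendar is stable at every $g\ge0$ with*

$$1+g\le\frac{N^2}{4\sigma}.$$

*These gains remain stable after any pause is appended.*

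Large releases need long waits, but there are few of them. The average wait therefore stays bounded as $N$ grows, which avoids a logarithmic loss in Theorem 3.1.

## 4. Stability beyond the first boundary

Fix an interaction with distinct nonzero singular values $s_1>\dots>s_\nu$, where $\nu\ge1$, and put $\vartheta_i=s_i^2/s_1^2$. Varying $\lambda_X\lambda_Y$ scales the modal gains $\vartheta_1g,\dots,\vartheta_\nu g$ together. Let $\Gamma_n(d)$ be the supremum of the $g$ for which some calendar, with mean lag $d$ and at most $n$ releases per period, is stable at all of these gains. Clearly $\Gamma_n\ge G_n$.

**Theorem 4.1 (Largest stabilizable gain).** *Uniformly for $d>0$, with constants depending only on $\mu_X,\mu_Y,\kappa_Y$ and the $\vartheta_i$,*

$$
\Gamma_n(d)\asymp
\begin{cases}
1+d,&1\le n\le\nu,\\
(1+d)^{1-k}e^{2rd},&\nu<n\le\infty.
\end{cases}
$$

*The constant in the exponential upper bound depends only on the three rates.*

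The exponential order is attained by one full release, $\nu$ small corrective releases, and a long pause. The corrections cancel the overshoot of the full release in every mode, and the remaining transient decays during the pause. No longer or more elaborate calendar improves the exponent or the power of $1+d$.

## 5. Unit-rate illustration

Take $\mu_X=\mu_Y=\kappa_Y=1$, so that $g=\Lambda$, $r=R=1$ and $k=3$. The three-strategy benchmark of [1] has singular values $1$ and $1/2$. Its largest stabilizable gain therefore has order $1+d$ with two releases per period, and order $e^{2d}/(1+d)^2$ with three.

**An explicit two-release calendar.** Suppose $\nu=1$, as in zero-sum rock–paper–scissors, and prescribe $d=15$. The continuous boundary (3) is approximately $15.49$. By Theorem 3.1, no calendar has first boundary above $56{,}448$.

Nevertheless, any given $g\in[1,2\times10^7]$ can be stabilized. Release fully at time $0$, release the fraction

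$$\varrho=\frac1{(1+g)(1-25e^{-6})}$$

at time $6$, and choose the period $T\ge30$ that makes $d=15$. Appendix C verifies this.

**A short mean lag.** Suppose a calendar with mean lag $d'<d$ is stable on a compact gain interval. On that interval $M(g)^l\to0$ uniformly, while the flow over a pause is bounded independently of its length. Repeating the calendar sufficiently often and then pausing therefore preserves stability, and the pause can be chosen to give mean lag $d$. Hence $G_\infty$ is nondecreasing, and

$$G_\infty(1)\ge\lim_{d'\downarrow0}g_0(d')=8.$$

This is twice the continuous boundary $g_0(1)=4$ of the benchmark.

## 6. Discussion

At large mean lag, continuous implementation tolerates gains of order $d$. The best calendars tolerate a whole interval of gains of length of order $d^2$. A calendar tuned to a known interaction tolerates exponentially large gains. Inequality (5) reconciles the last two statements: a calendar can place stable windows far out, but their total logarithmic length remains limited.

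The results are local and concern one deterministic periodic calendar without hard lags. The constructions can produce large transients, and we give no lower bound on the nonlinear basin of attraction. The constants are not optimized. In particular, we do not determine whether $G_\infty(d)/d^2$ converges.

## Appendix A. Positive systems and mean-lag estimates

Vector inequalities are componentwise, and $\|\cdot\|$ denotes the maximum norm and its operator norm. The *growth rate* of a periodic linear system is $T^{-1}$ times the logarithm of the spectral radius of its monodromy matrix.

Let $S$ and $f$ be the distribution function and density of a sum of independent exponential variables with rates $r_1,r_2,r_3$. Put $\bar S=1-S$. Partial fractions, an exponential moment bound, and comparison with three variables of rate $r$ give, respectively,

$$
f(t)\asymp\bar S(t)\asymp t^{k-1}e^{-rt}\ \ (t\ge\tau),\qquad
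\bar S(t)\le8e^{-rt/2},\qquad
S(\tau)\ge1-25e^{-6}>0.93.\tag{6}
$$

Consider a linear system with nonnegative flow matrices and release matrices $(1-\varrho_j)I+\varrho_j\mathcal J$, where $\mathcal J\ge0$. A *block* of length $\ell$ is a transition matrix over $(0,\ell]$ in which all releases are full, one occurs at $\ell$, and the others lie in $(0,\tau]$.

**Lemma A.1 (From blocks to the mean lag).** *Let $\mathbf b\ge0$ be a nonzero vector, let $0<c_0\le1$, and let $\Psi$ be convex and nonincreasing on $(0,\infty)$. Suppose every block $\Phi$ satisfies*

$$
\Phi\mathbf b\ge e^{\ell\Psi(\ell)}\mathbf b\quad(\ell\ge\tau),\qquad
\Phi\mathbf b\ge c_0e^{\ell\Psi(\ell)}\mathbf b\quad(\ell<\tau).
$$

*Then the growth rate under any calendar with mean lag $d$ is at least $\Psi(2d+2\tau)$.*

*Proof.* Choose a time origin that is not a release date. Let $\mathcal M$ be the monodromy matrix and let $t=lT$. Independently, make each release full with probability $\varrho_j$ and omit it otherwise. Add a full release at $t$. By independence, the expected transition matrix over $(0,t]$ is $\mathcal J\mathcal M^l$.

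Cut $(0,t]$ into blocks. Each block ends at the first success more than $\tau$ after its start, or at $t$ if that comes first. Only the last of the lengths $\ell_i$ can be below $\tau$. From any time $t'$, the wait to the end of the current block is at most $\tau+W(t'+\tau)$. Integrating over $t'$ gives

$$\mathbb E\sum_i\ell_i^2\le2(d+\tau)t.$$

Since $\sum_i\ell_i=t$, Jensen's inequality with weights $\ell_i/t$ yields

$$\mathbb E\sum_i\ell_i\Psi(\ell_i)\ge t\,\Psi(2d+2\tau).$$

Multiplying the block inequalities and applying Jensen's inequality to the exponential, we obtain

$$\mathcal J\mathcal M^l\mathbf b\ge c_0e^{lT\Psi(2d+2\tau)}\mathbf b.$$

Let $l\to\infty$ and use the spectral radius formula. ∎

Reversing the sign of the gain makes (2) a positive system. The mean lag then forces growth.

**Lemma A.2 (Growth under reversed feedback).** *Put $T_*=\lceil\tau/T\rceil T$. For $h\ge1$,*

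$$
\gamma(-8)\ge\frac1{d+\tau},\qquad
e^{2T_*\gamma(-h)}\ge1+0.93\,(h-1)\frac{T_*}{d+T_*}.\tag{7}
$$

*Proof.* Take gain $-h$ and start with all coordinates equal to one. Under any releases they remain at least one. Consequently, by (6),

$$w_i(t)\ge1+(h-1)S(t)\ge1+0.93(h-1)\qquad(t\ge\tau).$$

For $h=8$ the right side exceeds $e^2$, and a full release transfers this bound to $x$. Lemma A.1 with $\mathbf b=\mathbf1$, $\Psi(\ell)=2/\ell$ and $c_0=e^{-2}$ gives the first inequality.

Let $P_0$ be the product of the factors $1-\varrho_j$ over a window of length $T_*$. Counting whole windows without a success gives $d\ge T_*P_0/(1-P_0)$. Hence $1-P_0\ge T_*/(d+T_*)$. The releases in $(T_*,2T_*]$ give

$$x(2T_*)\ge1+0.93(h-1)(1-P_0).$$

The same bound holds for every $w_i(2T_*)$. Since $M(-h)\ge0$, the second inequality follows. ∎

Now let $g\ge0$. For two solutions of (2), define the minors

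$$z_j=x\tilde w_j-\tilde xw_j,\qquad v_{ij}=w_i\tilde w_j-\tilde w_iw_j.$$

Direct differentiation gives the second compound system

$$
\begin{aligned}
\dot z_1&=-r_1z_1,&\dot v_{21}&=r_1gz_2-(r_1+r_2)v_{21},\\
\dot z_2&=r_2(z_1-z_2),&\dot v_{31}&=r_1gz_3+r_3v_{21}-(r_1+r_3)v_{31},\\
\dot z_3&=r_3(z_2-z_3),&\dot v_{32}&=r_2v_{31}-(r_2+r_3)v_{32}.
\end{aligned}\tag{8}
$$

A release leaves the $v_{ij}$ unchanged and sets $z_j^+=(1-\varrho)z_j+\varrho v_{3j}$, with $v_{33}=0$. Thus (8) is a positive system of the form in Lemma A.1. Its multipliers are the pairwise products of those of (2), so its growth rate satisfies $\gamma_2(g)\le2\gamma(g)$.

**Lemma A.3 (Stability limits reversed growth).** *If $g\in\Sigma$, then $\gamma(-g)<R$.*

*Proof.* For a nonnegative solution of (8), put

$$(X,V_1,V_2,V_3)=e^{Rt}\Bigl(z_2,\ v_{21},\ \frac{r_2}{r_3}v_{31},\ v_{32}\Bigr).$$

Because $r_2=R$ and $r_1+r_3\le2R$,

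$$\dot X\ge0,\qquad\dot V_1=r_1(gX-V_1),\qquad\dot V_2\ge r_2(V_1-V_2),\qquad\dot V_3=r_3(V_2-V_3).$$

At a release, $X^+=(1-\varrho)X+\varrho V_3$. So $(X,V)$ is a supersolution of (2) with gain $-g$. Start it from $\mathbf1$ and compare with the solution having the same initial value. This gives $\gamma(-g)\le R+\gamma_2(g)<R$. ∎

**Coordinates for the constructions.** For $g\ne0$, put $\bar g=1+g$ and $\varepsilon_i=x+w_i/g$. In the coordinates $(x,\varepsilon_1,\varepsilon_2,\varepsilon_3)$, the flow and release matrices are

$$F(t)=\operatorname{diag}(1,e^{Qt}),\qquad J_\varrho=I+\varrho\,\mathbf1\,(-\bar g,0,0,g).\tag{9}$$

Here $Q$ is the matrix of the unforced $w$-equations in (2). It is independent of $g$, and $\|e^{Qt}\|=\bar S(t)$. In particular $\|F(t)\|=1$.

The matrix $J_\varrho$ depends on $g$ through an affine term of rank one, so all its minors are affine in $g$. For a calendar with at most $n$ releases per period, $\operatorname{tr}M(g)^l$ is therefore a polynomial of degree at most $nl$. By the Cauchy–Binet formula, each coefficient of the characteristic polynomial of $M(g)$ has degree at most $n$ in $g$.

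## Appendix B. First gain boundary: proof details

*Proof of Proposition 3.2.* We first bound a single step. Let $g>0$, $u=\varrho\bar g$ and $\eta=\bar S(\delta)$. By (9), the absolute sum of the first row of $F(\delta)J_\varrho F(\delta)$ is at most $|1-u|+\eta u$. The other absolute row sums are at most $\eta(\eta+u+\eta u)\le\eta(1+2u)$. Since $1\le|1-u|+u$,

$$\|F(\delta)J_\varrho F(\delta)\|\le|1-u|+3\eta u.$$

Put $\xi=\sqrt{\sigma\bar g}\le N/2$ and $\alpha=\xi^2/(2N^2)$. By (6), $\bar S(\delta_j)\le j^2/(6N^2)$. Step $j$ therefore has norm at most $|1-\xi^2/j^2|+\alpha$. We claim that

$$\prod_{j=1}^N\Bigl(\Bigl|1-\frac{\xi^2}{j^2}\Bigr|+\alpha\Bigr)\le e^{7\xi^2/N}.\tag{10}$$

For $\xi\le1$ every factor is at most one. Let $\xi>1$ and let $j_0$ be an integer nearest to $\xi$. Then $j_0\le3\xi/2$, so $j_0^2/(\xi+j_0)\le\xi$. The factor with index $j_0$ is thus at most

$$\frac{\xi+j_0}{j_0^2}(1+\alpha\xi)\le\frac{\xi+j_0}{j_0^2}\,e^{\xi^2/(4N)}.$$

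Write each other factor as $|1-\xi^2/j^2|(1+a_j)$, where $a_j=\alpha j^2/|j^2-\xi^2|$. Euler's sine product gives

$$\frac{\xi+j_0}{j_0^2}\prod_{j\ge1,\ j\ne j_0}\Bigl|1-\frac{\xi^2}{j^2}\Bigr|=\frac{|\sin\pi\xi|}{\pi\xi|\xi-j_0|}\le1,$$

interpreted by continuity when $\xi=j_0$. Removing the factors with $j>N$ multiplies this by at most $e^{4\xi^2/(3N)}$, because $-\log(1-t)\le4t/3$ on $[0,1/4]$.

For $2\xi\le j\le N$ we have $a_j\le4\alpha/3$, and these $a_j$ sum to at most $2\xi^2/(3N)$. For $j<2\xi$ with $j\ne j_0$, we have $a_j\le4\alpha\xi/(3|j-\xi|)$. Convexity of $|t|^{-1/2}$ on each half-line gives

$$\sum_{j<2\xi,\ j\ne j_0}|j-\xi|^{-1/2}\le\int_{|t|\le\xi+1/2}|t|^{-1/2}\,dt\le4\sqrt{3\xi/2}.$$

Since $\log(1+a)\le\sqrt a$, these indices contribute at most $4\xi\sqrt{2\alpha}=4\xi^2/N$ to $\sum\log(1+a_j)$. As $\frac14+\frac43+\frac23+4<7$, this proves (10).

The $16N$ extra steps contribute a factor at most $(1-\alpha)^{16N}\le e^{-8\xi^2/N}$. Hence the monodromy matrix has norm at most $e^{-\xi^2/N}<1$. A pause cannot increase this bound. Finally, $\sum_{j\le N}\log(N/j)\le N$ gives

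$$T\le\frac{4N}r(17\log48+2)<\frac{272N}r.\qquad∎$$

*Proof of Theorem 3.1.* **Lower bound.** Let $N=\lfloor\min\{n/17,\ rd/272\}\rfloor$. If $N=0$, then $\min\{n,1+d\}$ is bounded in terms of $r$, and (4) suffices.

Otherwise $N\asymp\min\{n,1+d\}$ and $d\asymp1+d$. Apply Proposition 3.2 with $\sigma=272N/(rd)\le1$. By (1) the mean lag is at most $d$, and a pause makes it exactly $d$. Thus $G_n(d)+1\ge Nrd/1088$. Together with $G_n\ge4$, this gives the lower bound.

**Total stable length.** We use a Beurling-type estimate [13] and include its proof. Let $g_*\in\Sigma$ and $0<h<g_*$. Put $P_l(z)=\frac14\operatorname{tr}M(z)^l$, so that $|P_l|<1$ on $\Sigma$. In the coordinates of (2), the entries of $M(-z)$ are polynomials in $z$ with nonnegative coefficients. Lemma A.3 therefore gives

$$|P_l(z)|\le P_l(-g_*)\le e^{lTR}\qquad(|z|\le g_*).$$

For a compact set $E\subset\Sigma\cap[h,g_*/2]$, define

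$$I_E(z)=\int_E\frac{dt}{t-z},\qquad H(z)=\operatorname{Re}e^{-I_E(z)/2}.$$

Since $|\operatorname{Im}I_E|<\pi$, the function $H$ is positive and harmonic off $E$. On $|z|=g_*$ we have $|I_E|\le\log2$, so $H\ge2-\sqrt2>1/2$ there. The maximum principle on the disc with $E$ removed gives $\log|P_l|\le2lTR\,H$.

Evaluate this at $z=-h$ and use $\limsup_l|\operatorname{tr}M^l|^{1/l}=\operatorname{spr}M$. We obtain $\gamma(-h)\le2Re^{-I_E(-h)/2}$. Moreover,

$$I_E(-h)\ge\int_E\frac{dt}t-\int_h^\infty\Bigl(\frac1t-\frac1{t+h}\Bigr)dt=\int_E\frac{dt}t-\log2.$$

The omitted interval $(g_*/2,g_*)$ has logarithmic length $\log2$. Taking the supremum over $E$ and then over $g_*$ yields

$$\gamma(-h)\le4R\exp\Bigl(-\frac12\int_{\Sigma\cap(h,\infty)}\frac{dg}g\Bigr)\qquad(0<h<\sup\Sigma).\tag{11}$$

Take $h=8$ and use (7) to obtain (5), which is trivial if $\sup\Sigma\le8$. Since $[0,G)\subset\Sigma$, it follows that $G\le128R^2(d+\tau)^2$. This is the required upper bound when $n\ge1+d$.

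**Upper bound for $n<1+d$.** By Chebyshev's extremal inequality [14], a real polynomial of degree at most $D$ that is bounded by one on $[0,G]$ has modulus at most

$$\cosh\bigl(2D\operatorname{arsinh}\sqrt{h/G}\bigr)\le e^{2D\sqrt{h/G}}$$

at $-h$. Apply this to $P_l$ with $D=nl$, and combine the result with (11):

$$\gamma(-h)\le4\min\{R,n/T\}\sqrt{h/G}\qquad(0<h<G).$$

Choose $h=8(d+T_*)/T_*$. By (7), $\gamma(-h)\ge1/T_*$. Hence either $G\le h\le8(1+d/\tau)$, or

$$G\le128\,T_*(d+T_*)\min\{R,n/T\}^2.$$

If $T\le\tau$, then $T_*<2\tau$ and the right side is $O(1+d)$. If $T>\tau$, then $T_*=T$ and the right side is at most $128(Rnd+n^2)$. In every case $G=O(n(1+d))$. ∎

## Appendix C. Largest stabilizable gain: proof details

**Lemma C.1 (Cancellation followed by a pause).** *Let $g>0$ and $K=UJ_1$, with $\|U\|\le\beta$. If the $(x,x)$ entry of $K$ vanishes and*

$$(\beta+2\beta^2)\,\bar g\,\bar S(L)<1,$$

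*then $\operatorname{spr}(KF(L))<1$.*

*Proof.* By (9), $K=U+U\mathbf1(-\bar g,0,0,g)$. The vanishing entry gives $|(U\mathbf1)_x|\le\beta/\bar g$. The rest of the first row of $K$ therefore has absolute sum at most $2\beta$. The first column of $J_1$ has norm $\bar g$, and so does the matrix formed by its other three columns.

With $\eta=\bar S(L)$, the norms of the $(x,\varepsilon)$ blocks of $KF(L)$ are thus bounded by the entries of

$$\begin{pmatrix}0&2\beta\eta\\ \beta\bar g&\beta\bar g\eta\end{pmatrix}.$$

This nonnegative matrix has spectral radius below one exactly under the stated inequality. ∎

*Proof of Theorem 4.1.* **At most $\nu$ releases.** The lower bound follows from (4). For the upper bound, suppose the calendar is stable at $\vartheta_1g,\dots,\vartheta_\nu g$, with $g>1$.

Each coefficient of the characteristic polynomial of $M$ has degree at most $\nu$ in the gain. It is bounded by $6$ at the $\nu+1$ distinct points $0,\vartheta_1g,\dots,\vartheta_\nu g$. Lagrange interpolation bounds its value at $-g$ in terms of the $\vartheta_i$ alone. Hence $T\gamma(-g)\le C$, with $C$ depending only on the $\vartheta_i$.

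Lemma A.3 also gives $\gamma(-g)<R$. Since either $T_*=T$ or $T_*<2\tau$, we have $T_*\gamma(-g)\le\max\{C,2\tau R\}$. The second inequality in (7) now gives $g-1\le C'(1+d/\tau)$.

**Exponential upper bound.** We apply Lemma A.1 to (8). Let $\mathbf b$ have $z_1=v_{31}=1$ and all other coordinates zero. Every decay rate in (8) is at most $2R$, and a release replaces $z_j$ by a convex combination of $z_j$ and $v_{3j}$. Starting from $\mathbf b$, under any releases, we therefore obtain successively

$$
\begin{gathered}
z_1,v_{31}\ge e^{-2Rt},\qquad z_2,v_{32}\ge r_2te^{-2Rt},\\
v_{21}\ge\tfrac12r_1r_2\,g\,t^2e^{-2Rt},\qquad v_{31}\ge\tfrac16r_1r_2r_3\,g\,t^3e^{-2Rt}.
\end{gathered}\tag{12}
$$

A block of length $\ell>3\tau$ has no release in $(\tau,\ell)$. On that interval the $z$-equations give $r_1z_3(t)\ge e^{-2R\tau}f(t-\tau)$. The equation for $v_{31}$ then gives

$$v_{31}(\ell)\ge g\,e^{-4R\tau}\int_{\ell-\tau}^{\ell}f(t-\tau)\,dt.$$

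Use this bound with (6) for $\ell>3\tau$, and use (12) for $\tau\le\ell\le3\tau$. The final full release sets $z_1=v_{31}$. Every block of length $\ell\ge\tau$ thus satisfies

$$\Phi\mathbf b\ge c_1g\,(\ell/\tau)^{k-1}e^{-r\ell}\,\mathbf b,$$

where $c_1>0$ depends only on the rates. Shorter blocks satisfy $\Phi\mathbf b\ge e^{-2R\tau}\mathbf b$.

Put $a=\log(c_1g)$. If $a<3$, then $g$ is bounded by a constant and there is nothing to prove. If $a\ge3$, then, because $k\le3$, the function

$$\Psi(\ell)=\frac{a+(k-1)\log(\ell/\tau)}{\ell}-r$$

is convex and decreasing on $[\tau,\infty)$. Extend it to $(0,\tau)$ by its tangent at $\tau$. This extension is bounded, so Lemma A.1 applies with some $c_0>0$. For $g\in\Sigma$ it gives $\Psi(2d+2\tau)\le\gamma_2(g)<0$, that is,

$$g<c_1^{-1}(2+2d/\tau)^{1-k}e^{2rd+12}.$$

**Exponential lower bound.** Choose disjoint compact intervals $I_j\subset(0,\infty)$ with $1/\vartheta_j$ in the interior of $I_j$. For $u\in\prod_jI_j$, use the following period: a full release, then $\nu$ releases of fractions $u_j/g$, each preceded and followed by a wait $\delta$, and finally a pause $L$.

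At gain $\vartheta_ig$, let $U_i$ be the transition matrix of the $\nu$ corrective steps, and put $K_i=U_iJ_1$. For large $g$ all fractions are below one. Moreover, (9) gives $\|U_i\|\le\beta$, with $\beta$ independent of $g,\delta,u$. As $\delta,g\to\infty$, uniformly in $u$,

$$
U_i\to\prod_{j=1}^\nu(1-u_j\vartheta_i)\operatorname{diag}(1,0,0,0),
\qquad
\frac{(K_i)_{xx}}{1+\vartheta_ig}\to-\prod_{j=1}^\nu(1-u_j\vartheta_i).
$$

The $i$th limit has strictly opposite signs on the two faces of the box where $u_i$ is an endpoint of $I_i$. Fix $\delta$ and $g_1$ so that $(K_i)_{xx}$ has these signs for every $i$ and every $g\ge g_1$.

The Poincaré–Miranda theorem [15] states that continuous functions with these opposite-face signs have a common zero in the box. For each $g\ge g_1$ we can therefore choose $u$ so that all the entries $(K_i)_{xx}$ vanish. This choice does not depend on $L$.

Let $d\ge\nu\delta+\tau$. With $L=2d-2\nu\delta$ the period is $2d$, so (1) gives a mean lag of at most $d$. Increase $L$ until the mean lag equals $d$. By Lemma C.1, all modes are stable whenever

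$$g\ge g_1,\qquad 1+g<\frac1{(\beta+2\beta^2)\,\bar S(2d-2\nu\delta)}.$$

By (6), the last expression has order $d^{1-k}e^{2rd}$. This proves the lower bound for large $d$. For bounded $d$ it follows from (4). ∎

*Verification of the two-release example.* Take $U=J_\varrho F(6)$. By (9),

$$(UJ_1)_{xx}=-g\bigl(1-\varrho\bar gS(6)\bigr).$$

At unit rates $S(6)=1-25e^{-6}$, so this entry vanishes for the fraction in Section 5. With $\eta=25e^{-6}$, the row sums give

$$\|U\|\le\eta+\frac{1+\eta}{1-\eta}<1.2.$$

The pause has length $L\ge24$, so $\bar S(L)\le313e^{-24}<1.19\times10^{-8}$. Lemma C.1 applies, since $4.08\,(1+2\times10^7)(1.19\times10^{-8})<1$. ∎
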